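# ON THE COMPLEXITY OF THE SHORTEST ROUTE PROBLEM IN LAYERED GRAPHS: A SHORT PROOF OF MORÁVEK'S THEOREM

Claude

*Autonomous unpublished manuscript*

## I. INTRODUCTION

The subject of this note is the following problem. Find a route $R$ of minimum length
$$\lambda(R)=\sum_{e\in R}\lambda(e)\tag{1}$$
in a fixed directed graph, under these assumptions:

A) The nodes form $n\ge 2$ nonempty layers, of sizes $a_1,\dots,a_n$. The edge set $E$ consists of all edges from a node of one layer to a node of the next.

B) A *route* is a directed path from the first layer to the last.

C) The input is the labelling $\lambda$, which ranges over all of $\mathbb R^E$.

Call a node *inner* if it lies in neither the first nor the last layer, and let $q$ be the number of inner nodes. Then
$$|E|-q-1=\sum_{j=1}^{n-1}a_ja_{j+1}-\sum_{j=2}^{n-1}a_j-1.\tag{2}$$

**Example.** For $n=2$, $a_1=1$, $a_2=m$, the problem is to find the least of $m$ numbers, and (2) equals $m-1$.

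Morávek [1, Theorem 5] proved that an algorithm which branches only on signs of linear forms in $\lambda$ makes at least (2) comparisons on *every* input. Dynamic programming is therefore optimal among such algorithms. He singles this out as the most definitive result of his paper. His proof passes to polar cones, describes two of them by means of Farkas's theorem, and bounds a rank by induction over the layers (Lemmas 4–6 and Appendices 3–4 of [1]).

We prove the same theorem in a few lines. The only tool is that a homogeneous linear system with fewer equations than unknowns has a nonzero solution.

Two ingredients have precedents.

- Perturbing an input in a direction that the comparisons cannot detect is a familiar device. For shortest paths it is used by Haeupler, Hladík, Rozhoň, Tarjan and Tětek [2, Lemma 6.4], for ordering nodes by distance. Cai [3, Theorem 4.1] uses it for computing all distances in an acyclic graph. Both obtain worst-case bounds for nonnegative labels from specially constructed inputs. Cai's argument, the closest to ours, shows that the comparisons span the space of path differences and then uses the dimension of that space.
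- Distinguishing one edge at each node is a standard way to find this dimension; see Doignon and Saito [4, Section 5]. Lemma 6 of [1] likewise sets a collection of edges aside.

Our simplification is to put the comparisons, the distinguished edges and the algorithm's own answer into a single system of equations. One solution of this system and one route then give a contradiction. We need no special input, no smallness estimate, no cones or potentials, and no separate rank computation. Morávek returned to the path problem in [5]; I have not had access to that text and make no comparison with it.

Section II defines the algorithms, Section III contains the proof, and Section IV notes its scope. The Appendix, which is independent of the rest, condenses the known proof of the quadratic bound in [1] for 0, 1-programming.

## II. GENERAL CONCEPTS

**1. Linear Separating Algorithms.** We use the model of [1], now usually called a linear decision tree.

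**Definition.** An *LS-algorithm* is a finite rooted tree $\mathbf T$. Each non-terminal node carries a linear form $L$ in the input and has three outgoing edges, for the outcomes $L<0$, $L=0$ and $L>0$. Each terminal node carries an answer. An input determines a branch from the root to a terminal node, and the algorithm *solves* a problem if the answer found there is correct for every input.

In the shortest route problem a correct answer is any one route of minimum length. The forms in [1] are nonzero and have integer coefficients. Outside the Appendix we allow arbitrary real forms, which only enlarges the class of algorithms.

**2. Complexity Indices.** The length of a branch is the number of comparisons on it. We write $C_1(\mathbf T)$ for the greatest length of a branch, and $C_2(\mathbf T)$ for the least length of a branch followed by some input. A lower bound on $C_2(\mathbf T)$ is thus a lower bound for every input.

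## III. COMPLEXITY OF THE SHORTEST ROUTE PROBLEM

**1. Dynamic Programming Algorithm.** Bellman's method works layer by layer and finds a shortest path from the first layer to each later node. At a node with $d$ incoming edges it chooses among $d$ candidates, using $d-1$ comparisons. There are $q+a_n$ such nodes, so this takes $|E|-q-a_n$ comparisons. Choosing among the nodes of the last layer takes $a_n-1$ more. The total is $|E|-q-1$.

**2. Optimality of Dynamic Programming.**

**Theorem 1** (Morávek). *Under assumptions A)–C), every LS-algorithm $\mathbf T$ solving the shortest route problem satisfies*
$$C_2(\mathbf T)\ \ge\ |E|-q-1.$$

*Proof.* Suppose that on some input $\lambda$ the algorithm tests the forms $L_1,\dots,L_r$ and returns the route $P$, with $r+q+1<|E|$. Mark one outgoing edge at each inner node. The $r+q+1$ homogeneous equations
$$L_1(w)=\dots=L_r(w)=0,\qquad w(f)=0\ \text{ for each marked edge } f,\qquad w(P)=0\tag{3}$$
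have a nonzero solution $w\in\mathbb R^E$.

Among the edges with $w(e)\neq0$, take one, $e$, that starts in the earliest layer. Let $Q$ be a route that reaches $e$ in any way and follows marked edges after it. Then $w$ vanishes on $Q$ both before and after $e$, so $w(Q)=w(e)\ne0$.

For every real $t$, the forms $L_1,\dots,L_r$ take the same values at $\lambda+tw$ as at $\lambda$. Hence the algorithm returns $P$ on the input $\lambda+tw$ as well. On this input $P$ has length $\lambda(P)$, while $Q$ has length $\lambda(Q)+t\,w(e)$, which is smaller for a suitable $t$. This is a contradiction. ∎

By (2), this is exactly Theorem 5 of [1], and by III.1 the bound is attained.

**Remark.** The one fact of linear algebra used above is itself contained in the theorem. Suppose that $r<d$ linear forms in $d$ variables had no nonzero common root. To find the least of $\lambda_0,\dots,\lambda_d$, first test these forms at $(\lambda_1-\lambda_0,\dots,\lambda_d-\lambda_0)$. If all of them vanish, the numbers are equal and any answer is correct. Otherwise proceed as in III.1. On the zero input this algorithm makes only $r<d$ comparisons, contrary to Theorem 1 for the Example.

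## IV. CONCLUDING REMARKS

The proof gives the following with little or no change.

1) *Other graphs.* Take any finite acyclic directed graph with at least one edge and no isolated nodes. Let routes run from a source to a sink, and call all other nodes inner. The bound $|E|-q-1$ holds for every input, by the same proof with "earliest" referring to a topological order.

2) *Stronger tests and weaker answers.* The bound survives if the algorithm learns the exact value of each form it tests, since these values do not depend on $t$. It also survives if the returned route need only be within a fixed additive constant of the optimum, since the length of $Q$ is unbounded below.

3) *Restricted labels.* Assumption C) matters for $C_2$. If labels are known to be nonnegative, the single outcome $\lambda(P)=0$ already certifies $P$. The worst-case bound $C_1(\mathbf T)\ge|E|-q-1$ holds in the layered graph even for algorithms that are correct only on positive labels. To see this, apply the proof to $\lambda\equiv1$. All routes then have equal length, so an arbitrarily small $t$ of the right sign suffices.

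## V. APPENDIX

**1. The Quadratic Bound for 0, 1-Programming.** Theorems 2 and 3 of [1] give the bound $(n-1)^2/2$ for the two problems below. We include a condensed proof for completeness and claim no new idea in it. The count is that of [1, V.1] and [6], and the use of convexity is as in [1] and [7]. Here $n$ denotes the number of variables.

**Theorem 2.** *Let $\mathbf T$ be an LS-algorithm with integer coefficients that decides, for all real $u_0,\dots,u_n$, whether*
$$u_1x_1+\dots+u_nx_n=u_0\tag{4}$$
*has a solution $x\in\{0,1\}^n$. Then $C_1(\mathbf T)>n(n-1)/2$. The same bound holds if $\mathbf T$ instead solves all 0, 1-linear programs with real data, $n$ variables and a fixed number $m\ge2$ of inequality constraints, returning an optimum or reporting infeasibility.*

*Proof.* Put $u_0=1$ and choose $u_1,\dots,u_n$ in turn, keeping the chosen numbers linearly independent over $\mathbb Q$. Given $u_0,\dots,u_j$, the $2^j$ numbers $u_0-\sum_{i=1}^{j}u_ix_i$ with $x_i\in\{0,1\}$ are distinct. They cut the line into $2^j+1$ open intervals. In each interval pick one value of $u_{j+1}$ outside the countable rational span of $u_0,\dots,u_j$. This produces
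$$\prod_{j=0}^{n-1}(2^j+1)>2^{n(n-1)/2}$$
inputs, and (4) is unsolvable for all of them.

If two of these inputs first differ in $u_{j+1}$, the segment between them crosses a hyperplane $u_{j+1}=u_0-\sum_{i=1}^{j}u_ix_i$. It therefore contains an input for which (4) is solvable. The set of inputs reaching a given terminal node is convex, so the two inputs reach different terminal nodes.

An integer form that is not identically zero vanishes on none of our inputs. Hence they use at most two outgoing edges at each node, and reach at most $2^{C_1(\mathbf T)}$ terminal nodes. This proves the first assertion.

For the second, write (4) as two opposite inequalities and set all remaining data to zero. The forms of $\mathbf T$ become integer forms in $u$, possibly zero, and $\mathbf T$ reports infeasibility exactly when (4) is unsolvable. The first assertion now applies. ∎

## Summary

Morávek showed that, in a complete layered graph with arbitrary real edge labels, every linear decision tree finding a shortest route makes at least as many comparisons as dynamic programming, on every input. We give a short self-contained proof. With fewer comparisons, one homogeneous linear system would supply a change of labels that leaves all tested values and the length of the returned route unchanged, while making another route shorter.
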